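# Learning a randomly relabelled distribution from arbitrary observables: a universal limit for maximum entropy and the center of mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target distribution over $N$ binary variables is to be learned from the exact averages of $M=e^{N\alpha}$ observables. For Gaussian observables, Obuchi, Cocco and Monasson predicted the exponent of the squared distance between the target and the center of mass of the admissible distributions, and regarded this ensemble as a pessimistic choice. We ask whether other observables do better when the target probabilities are assigned to the configurations at random. For targets with a strictly concave entropy curve, we prove that they do not. The predicted exponent is a lower bound for every set of observables independent of the assignment and every non-negative entropic bias, maximum entropy included. Random Fourier modes attain it. When $\alpha$ is below the entropy per spin of the target, a given configuration of target probability $o(1/M)$ receives, with high probability, maximum entropy probability $(1+o(1))2^{-N}$, whatever the observables. Ordinary spin correlations, up to an order proportional to $N$, reach this threshold at exponential order.

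## 1 Introduction

The averages of a few observables do not determine a distribution over a large configuration space. The maximum entropy (ME) principle [1] selects one of the compatible distributions. The quality of the result depends on both the target and the observables, and these two influences are hard to separate.

Obuchi, Cocco and Monasson [2] studied independent Gaussian observables with the replica method. They considered the set of compatible distributions, called the version space, with a measure interpolating between the flat measure and the ME distribution. They found a *learning edge*, which separates the large probabilities that are inferred from the small ones that are not, and three phases determined by the entropy curve of the target. They described their ensemble as resembling a worst case, and suggested looking for better observables. Later work found advantages for ME with smooth observables [3] and on neural data [4].

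Those later examples also involve structured targets. We therefore ask what the observables can achieve by themselves. We keep the list of target probabilities and assign them to the configurations by a uniformly random permutation. The observables are arbitrary and may depend on the list, but not on the permutation. Some such restriction is needed, since the single observable $\log\hat p_s$ makes ME exact. Can a good design then beat the phase diagram of [2]?

Under a regularity assumption on the entropy curve, we show that it cannot. The distance predicted for Gaussian observables is, at exponential order, the best possible one, and random Fourier modes achieve it. This is not a consequence of counting parameters. In part of the phase diagram, known sparse-recovery methods come exponentially closer to the target with the same number of observables.

The closest lower bound for arbitrary observables that we know is Rauh's [5]. It concerns the Kullback–Leibler divergence of the *worst* target from an exponential family of given dimension. Our bounds concern almost all targets with prescribed probabilities, resolve individual configurations, and, for the distance, cover the center of mass. Austrin and Håstad [6] studied the related question of when a random set supports a $k$-wise independent distribution. Our proofs borrow the product-measure description of polytopes used in [7–9] and a reweighting lemma from numerical linear algebra [10].

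Section 2 contains the definitions, and Section 3 states and discusses the results. They are proved in Section 4 and two appendices, without replicas. Section 5 lists what remains open.

## 2 Definitions and notations

### 2.1 Target distribution

Let $X=\{\pm1\}^N$ and $n=2^N$. Fix, for each $N$, positive numbers $w_1,\dots,w_n$ with sum one. We call their indices *labels*. The target is
$$\hat p_{\pi(i)}=w_i ,$$
where $\pi$ is a uniformly random bijection from the labels to $X$.

We write $a\doteq b$ if $a=be^{o(N)}$, and $a\mathrel{\dot\le}b$ if $a\le be^{o(N)}$. The abbreviation w.h.p. means with probability tending to one. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean norm.

The following assumption is a precise form of the entropy curve of [2].

**(H)** There are $0<\omega_{\min}<\omega_2<\omega_1<\omega_0$ and an increasing, strictly concave, continuously differentiable function $\sigma$ on $(\omega_{\min},\omega_0)$, extended by continuity to the endpoints, such that $\max_i w_i\mathrel{\dot\le}e^{-N\omega_{\min}}$ and
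$$\#\{i:w_i\ge e^{-N\omega}\}\doteq e^{N\sigma(\omega)}\qquad(\omega_{\min}<\omega<\omega_0).$$
Moreover $\sigma'(\omega_2)=2$, $\sigma'(\omega_1)=1$, $\sigma(\omega_1)=\omega_1$ and $\sigma(\omega_0)=\log2$.

We put $\sigma_k=\sigma(\omega_k)$. The probabilities of independent spins in a fixed non-zero field satisfy (H). Cutting the range of $\omega$ into short intervals shows that the Shannon entropy obeys $S(\hat p)/N\to\sigma_1$, and that
$$\sum_{i:\,w_i<e^{-N\omega}}w_i\mathrel{\dot\le}e^{N(\sigma(\omega)-\omega)}\qquad(\omega_1<\omega<\omega_0).\tag{1}$$

### 2.2 Observables, version space and measures

Let $\mathcal V\subset\mathbb R^X$ be the span of the constant function and of $M\ge1$ observables, and set $d=M+1\ge\dim\mathcal V$. **The observables are always independent of $\pi$.** The version space is
$$K=\{p\ge0:\ p-\hat p\perp\mathcal V\}.$$

For an entropic bias $0\le\Gamma<\infty$, let $\rho_\Gamma$ be the probability measure on $K$ with density proportional to $e^{\Gamma S(p)}$, and let $\bar p$ be its center of mass. For $\Gamma=\infty$, set $\bar p=p^{\rm ME}$, the maximizer of $S$ on $K$. The bias may be any deterministic function of $N$. The quantity of interest is
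$$R=\|\bar p-\hat p\|^2 .$$

We will use the parameter
$$\Delta=\sum_i\min(w_i,\,d\,w_i^2).$$
The labels with $w_i\le1/d$ carry mass at least $1-\Delta$. The Cauchy–Schwarz inequality therefore gives
$$d/n\le2\Delta\qquad\text{when }\Delta\le1/4.\tag{2}$$

### 2.3 Two families of observables

A Fourier mode is a product $\chi(s)=\prod_{j\in B}s_j$ over a subset $B$ of the spins. We consider two families.

- *Random Fourier modes* are $M$ distinct non-constant modes drawn uniformly. This is the ensemble used in the simulations of [2].
- The *correlations up to order $\kappa N$*, with $0<\kappa<1/2$, are all modes with $1\le|B|\le\kappa N$. Here $M\doteq e^{Nh(\kappa)}$, where $h(\kappa)=-\kappa\log\kappa-(1-\kappa)\log(1-\kappa)$.

We call $\mathcal V$ *$L$-resolving* if there is a symmetric function $\varphi$ on $X\times X$ such that, for every $s$, we have $\varphi(s,\cdot)\in\mathcal V$, $\varphi(s,s)=1$, and
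$$\max_{t\ne s}|\varphi(s,t)|\le N^{-3},\qquad\Big|\frac1n\sum_t\varphi(s,t)\Big|\le\frac1L,\qquad\frac1n\sum_t\varphi(s,t)^2\le\frac1L .\tag{3}$$
Appendix B shows that the correlations are $L$-resolving with $L\doteq M$. It also shows that $M\ge N^8$ random Fourier modes are w.h.p. $d$-resolving.

## 3 Overview of results

### 3.1 The smallest achievable distance

For $0<\alpha<\log2$, define
$$\hat\omega(\alpha)=\begin{cases}\alpha,&\alpha<\sigma_1,\\ \sigma^{-1}(\alpha),&\alpha\ge\sigma_1,\end{cases}\qquad \omega_*=\max(\hat\omega,\omega_2),\qquad r(\alpha)=\sigma(\omega_*)-2\omega_* .$$
These are the learning edge and the exponent of $R$ predicted in [2] for Gaussian observables. Phases I, II and III correspond to $\alpha<\omega_2$, $\omega_2\le\alpha<\sigma_1$ and $\alpha\ge\sigma_1$.

**Theorem 1.** *Assume (H), let $M\doteq e^{N\alpha}$ with $0<\alpha<\log2$, and let $\Gamma\in[0,\infty]$.*

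*(a) For any observables and any $\epsilon>0$, w.h.p. $R\ge e^{N(r(\alpha)-\epsilon)}$.*

*(b) For random Fourier modes, $N^{-1}\log R\to r(\alpha)$ in probability.*

The limit in (a) comes from the inference rule. Take Gaussian observables and $\sigma_2<\alpha<\sigma_1$. Minimizing the $\ell_1$ norm, without imposing positivity or normalization, gives w.h.p. an error within a constant factor of the best $k$-term $\ell_2$ approximation error, with $k=\lfloor cM/N\rfloor$ [11]. The squared error then has exponent at most $\sigma(\omega)-2\omega$, evaluated at $\omega=\sigma^{-1}(\alpha)>\omega_*$. This is strictly below $r(\alpha)$, and projecting the estimate onto $K$ does not increase its error.

In this range the data thus point to a much better admissible distribution. No redesign of the observables allows ME or the center of mass to match it.

### 3.2 The learning edge

The next result concerns single configurations and does not require (H). The label $i$ may depend on $N$.

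**Theorem 2.** *Assume $N^3\Delta\to0$. The following limits hold in probability.*

*(a) For any observables, $N\log2-S(p^{\rm ME})\to0$.*

*(b) For any observables, if $Mw_i\to0$ then $2^Np^{\rm ME}_{\pi(i)}\to1$.*

*(c) For $L$-resolving observables, if $Lw_i/N\to\infty$ then $p^{\rm ME}_{\pi(i)}/w_i\to1$.*

The hypothesis holds throughout phases I and II. Indeed, under (H), the exponent of $\Delta$ is at most the maximum over $\omega$ of $\sigma(\omega)+\min(-\omega,\alpha-2\omega)$. For $\alpha<\sigma_1$ this maximum is reached at $\omega_*$, so
$$\Delta\mathrel{\dot\le}e^{N(\alpha+r(\alpha))},\qquad\alpha+r(\alpha)\le\sigma(\omega_*)-\omega_*<0.\tag{4}$$

Part (b) says that a configuration may be exponentially more likely than average and still be treated as an average one. In phases I and II, random Fourier modes show that its threshold $1/M$ is optimal up to a factor of order $N$.

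### 3.3 Spin correlations

Randomness of the observables is not needed to reach the edge.

**Theorem 3.** *Assume (H). Take either $M\doteq e^{N\alpha}$ random Fourier modes, with $0<\alpha<\log2$, or the correlations up to order $\kappa N$, with $\alpha=h(\kappa)$. The following limits hold in probability.*

*(a) Let $\alpha<\sigma_1$ and $w_i\doteq e^{-N\omega}$. Then $p^{\rm ME}_{\pi(i)}/w_i\to1$ if $\omega<\alpha$, and $2^Np^{\rm ME}_{\pi(i)}\to1$ if $\omega>\alpha$.*

*(b) The divergence $N^{-1}D_{\rm KL}(\hat p\|p^{\rm ME})$ tends to $\log2-\sigma_1$ if $\alpha<\sigma_1$, and to $0$ if $\alpha>\sigma_1$.*

The entropy drop between successive orders of correlation is the connected information of [12]. For a relabelled target, all but $o(N)$ of it lies at orders $(\kappa_c+o(1))N$, where $h(\kappa_c)=\sigma_1$.

For example, independent spins in a field $H=0.5$ are learned exactly from their $N$ magnetizations. After relabelling, ME needs correlations up to order $\kappa_cN$, with $\kappa_c=(1-\tanh H)/2\approx0.27$.

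## 4 Analytical derivations

Throughout, $N$ is large and we condition on the observables. We write $\psi(x)=\min(x^2,|x|)$.

We often consider sums $\sum_ia_i\phi(\pi(i))$ with fixed $a_i\ge0$ and a fixed function $\phi$. Their terms are negatively associated [13]. Hence the variance is at most the sum of the variances, and the Hoeffding and Bernstein inequalities hold as for independent terms.

### 4.1 A substitute for the center of mass

For $\Gamma<\infty$, consider the laws
$$\nu_\eta(dx)\propto e^{\eta x-\Gamma x\log x}\,dx\qquad(x>0),$$
with $\eta\in\mathbb R$, or $\eta<0$ when $\Gamma=0$. Their means cover $(0,\infty)$. Let $I$ be the Legendre transform of the logarithm of their normalization. The law with mean $p$ has $\eta=I'(p)$ and variance $1/I''(p)$. Appendix A proves
$$\max\Big(\frac1{p^2},\frac\Gamma p\Big)\le I''(p)\le144\Big(\frac1{p^2}+\frac\Gamma p\Big).\tag{5}$$

Define
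$$G(u)=\frac n{n+\Gamma}\Big[I\Big(\frac un\Big)-I\Big(\frac1n\Big)-I'\Big(\frac1n\Big)\frac{u-1}n\Big].$$
For $\Gamma=\infty$, define instead $G(u)=u\log u-u+1$. Put $g=G'$. For every $\Gamma\in[0,\infty]$ we have $G(1)=g(1)=0$ and
$$\tfrac12\min(u^{-1},u^{-2})\le g'(u)\le144\max(u^{-1},u^{-2}).\tag{6}$$
Integration and convexity give
$$\begin{gathered}(u-1)g(u)\ge G(u)\ge\psi(u-1)/16,\\ g(u)\le144\log u\quad(u\ge1),\qquad\tfrac12\log\tfrac1u\le|g(u)|\le\tfrac{144}u\quad(u\le1).\end{gathered}\tag{7}$$

Let $p^*$ minimize $\sum_sG(np_s)$ on $K$. It is strictly positive, because $g(0^+)=-\infty$ and $\hat p>0$. Stationarity gives
$$f:=g(np^*)\in\mathcal V.\tag{8}$$
The same construction applies to any positive vector in place of $\hat p$, normalized or not. For $\Gamma=\infty$ we have $p^*=\bar p=p^{\rm ME}$.

**Lemma 1.** *Let $z=(\bar p+p^*)/2$. For all observables and all $\Gamma$:*

1. $\sum_sG(nz_s)\le\sum_sG(np^*_s)+3d$;
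2. $\sum_s(\bar p_s/p^*_s-3)_+\le12d$;
3. $\bar p_s/p_s^*\in[\frac12,2]$ *for all but $Cd$ configurations.*

*Proof.* We may assume $\Gamma<\infty$. By (8), the vector $\eta=I'(p^*)$ lies in $\mathcal V$. The product measure $\nu=\bigotimes_s\nu_{\eta_s}$ therefore has mean $p^*$, and its conditional law on $K$ is $\rho_\Gamma$.

Put $\beta=I'(z)-\eta$. Under $\nu$, let $Y$ be the orthogonal projection of $p-p^*$ onto $\mathcal V$, and let $Z=\beta\cdot(p-p^*)$. Write $\zeta=\beta\cdot(\bar p-p^*)$, which is the mean of $Z$ given $Y=0$. Legendre duality gives
$$\mathcal B:=\sum_s\big[I(z_s)-I(p_s^*)-\eta_s(z_s-p^*_s)\big]=\frac\zeta2-\log\mathbb E_\nu e^Z .$$

We claim that $\mathcal B\le3d$. If $\beta\in\mathcal V$, then $\zeta=0$ and Jensen's inequality suffices. Otherwise, integration over fibers gives $(Y,Z)$ a centered log-concave density $\phi$ in at most $d+1$ dimensions.

A log-concave density on $\mathbb R^k$ is, at its barycenter, at least $e^{-k}$ times its supremum [14]. Applying this to the section $\phi(0,\cdot)$ and then to $\phi$ gives
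$$\phi(0,\zeta)\ge e^{-1}\phi(0,0)\ge e^{-d-2}\sup\phi .$$
Consequently
$$\phi\Big(\frac y2,\frac{\zeta+t}2\Big)\ge\sqrt{\phi(0,\zeta)\phi(y,t)}\ge e^{-(d+2)/2}\phi(y,t).$$
Multiplying by $e^{(\zeta+t)/2}$ and integrating, we obtain
$$\mathbb E_\nu e^Z\ge2^{-d-1}e^{-(d+2)/2}e^{\zeta/2}\,\mathbb E_\nu e^{Z/2}\ge e^{\zeta/2-3d}.$$
This proves the claim.

Statement 1 follows because $z-p^*\perp\mathcal V$. Next, $I''(p)\ge p^{-2}$ implies $\sum_s(x_s-1-\log x_s)\le3d$, where $x_s=z_s/p_s^*$. Each term is at least $(x_s-2)_+/2$, which gives statement 2. Each term with $x_s\notin[\frac34,\frac32]$ is at least $c$, which gives statement 3. ∎

### 4.2 Flatness on most configurations

Call a set $\{s:v_s>0\}$ with $v\in\mathcal V$ a *half-space*. By (8), every set $\{s:p_s^*>\theta\}$ is a half-space.

Half-spaces have Vapnik–Chervonenkis dimension at most $d$, so by Sauer's lemma there are at most $n^{2d}$ of them. Hoeffding's inequality and a union bound show that, for any fixed $a\ge0$, w.h.p.
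$$\Big|\sum_{i:\,\pi(i)\in A}a_i-\frac{|A|}n\sum_ia_i\Big|\le2\sqrt{dN}\,\|a\|\quad\text{for all half-spaces }A.\tag{9}$$

**Lemma 2.** *Let $\tilde G=G$ on $[1,\infty)$ and $\tilde G=\min(G,1)$ on $(0,1)$. Then w.h.p.*
$$\frac1n\sum_s\tilde G(np_s^*)\le C\sqrt{N^3\Delta}.$$

*Proof.* Apply (9) to $a_i=w_i\mathbf 1\{w_i\le1/d\}$. Since $d\|a\|^2\le\Delta$ and $1-\sum_ia_i\le\Delta\le1$, every half-space satisfies
$$\big|\hat p(A)-|A|/n\big|\le3\sqrt{N\Delta}.$$

By (7), there is an absolute constant $u_0\in(0,1)$ with $g(u_0)\le-145$. Put $u=np^*$ and $\tilde f=\max(f,g(u_0))$. The values of $\tilde f$ lie in an interval of length $CN$, and its upper level sets are half-spaces. Using (8) and integrating over the levels,
$$\frac1n\sum_su_sf_s=\hat p\cdot f\le\hat p\cdot\tilde f\le\frac1n\sum_s\tilde f_s+C\sqrt{N^3\Delta}.$$
If $u_s\ge u_0$, then $u_sf_s-\tilde f_s=(u_s-1)g(u_s)\ge G(u_s)$. Otherwise $u_sf_s-\tilde f_s\ge-144+145=1$. ∎

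For $\Gamma=\infty$ we have $\tilde G=G$, and the left side equals $N\log2-S(p^{\rm ME})$. This proves Theorem 2(a). For every $\Gamma$, when $N^3\Delta\to0$, the lemma and (7) give
$$np^*_s\to1\ \text{ in probability, for $s$ uniform and independent of }\pi.\tag{10}$$

### 4.3 Exchanging two configurations

Equation (10) says nothing yet about the rare configurations that carry large probabilities. We now transfer it to a prescribed label.

**Proposition 3.** *If $N^3\Delta\to0$ and $dw_i\to0$, then $np^*_{\pi(i)}\to1$ in probability, for every $\Gamma$.*

The case $\Gamma=\infty$ is Theorem 2(b). The proof uses Lemma 1 of [10], in the following form. For any $A\subset X$ and $\lambda>0$, there are weights $b\in[0,1]^A$, equal to $1$ except at $d/\lambda$ points at most, such that
$$\max_{y\in A}b_y^2v_y^2\le\lambda\sum_{y\in A}b_y^2v_y^2\qquad\text{for all }v\in\mathcal V.\tag{11}$$

*Proof.* By (2), we can choose $\ell\to\infty$ so slowly that
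$$\tau:=\ell d\max(w_i,\ell/n)\to0.$$
Set $\lambda=\ell d/n$. For each $\pi$, let $A=\{y:\frac12\le np^*_y\le2\}$ and fix weights $b$ as in (11). Call $y$ *good* for $\pi$ if $y\in A$ and $b_y=1$. By (10), w.h.p. all but $o(n)$ configurations are good.

*The exchange.* Draw $s$ uniformly and independently of $\pi$, and put $t=\pi(i)$. Obtain $\pi'$, with target $\hat p'$, by exchanging the labels at $s$ and $t$. The map $(\pi,s)\mapsto(\pi',t)$ is an involution, so the two pairs have the same law.

With $x=w_i-\hat p_s$, define the positive vector
$$\hat p^+=\hat p+x\delta_s=\hat p'+x\delta_t .$$
W.h.p. $s$ is good for $\pi$, $t$ is good for $\pi'$, and $\hat p_s\le\ell/n$. We work on this event, on which $\lambda n|x|\le\tau$.

Let $u,u^+,u'$ be $n$ times the minimizers associated with $\hat p,\hat p^+,\hat p'$. For any two of them, set
$$J(u^1,u^2)=\sum_y(u^2_y-u^1_y)\big(g(u^2_y)-g(u^1_y)\big).$$
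All terms are non-negative.

*A stability inequality.* Suppose that $u^1\in[\frac14,4]$ on $A\setminus W$, where $\lambda|W|\le\frac12$. Put $v=g(u^2)-g(u^1)\in\mathcal V$ and $m=\max_Ab_y|v_y|$. We claim that
$$\psi(m)\le C\lambda J(u^1,u^2).\tag{12}$$

Fix $y\in A\setminus W$. Either $|u_y^2-u^1_y|\ge\frac18$, or (6) gives $|v_y|\le C|u^2_y-u^1_y|$. In both cases the corresponding term of $J$ is at least $c\,\psi(v_y)$. Also $b_y^2v_y^2\le\max(1,m)\,\psi(v_y)$. Thus (11) yields
$$m^2\le\lambda|W|m^2+C\lambda\max(1,m)\,J(u^1,u^2),$$
which proves (12).

*From $\hat p$ to $\hat p^+$.* Apply (12) to $(u,u^+)$ with $W=\emptyset$, and call the maximum $m_1$. By (8) and $b_s=1$,
$$J(u,u^+)=nx\big(g(u^+_s)-g(u_s)\big)\le n|x|\,m_1.$$
Hence $\psi(m_1)\le C\tau m_1$. Since $\tau\to0$, this forces
$$m_1\le C\tau,\qquad\lambda J(u,u^+)\le C\tau^2 .$$
The same argument for $(\pi',t)$ gives $\lambda J(u',u^+)\le C\tau^2$.

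*From $\hat p^+$ to $\hat p'$.* Keep the set $A$ and the weights associated with $\pi$, and let $W=\{y\in A:u_y^+\notin[\frac14,4]\}$. Every point of $W$ contributes at least $c$ to $J(u,u^+)$. Therefore $\lambda|W|\le C\tau^2\le\frac12$.

We may now apply (12) to $(u^+,u')$. Its maximum $m_2$ satisfies $\psi(m_2)\le C\tau^2$. It follows that
$$|g(u'_s)-g(u_s)|\le m_1+m_2\le C\tau .$$
By (6) and (10), $u'_s\to1$ in probability. Since $s=\pi'(i)$, the variable $u_s'$ has the law of $np^*_{\pi(i)}$. ∎

### 4.4 Lower bound on the distance

We prove Theorem 1(a).

**Phases I and II.** Fix $\omega_*<\omega'<\omega<\omega_1$, and put
$$\theta=e^{-N\omega},\qquad\mathcal J=\{i:\theta\le w_i<e^{-N\omega'}\}.$$
Then $|\mathcal J|\doteq e^{N\sigma(\omega)}$. By (4), Proposition 3 applies to every sequence of labels in $\mathcal J$, and hence uniformly over $\mathcal J$. Markov's inequality shows that w.h.p. the set
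$$T=\{s\in\pi(\mathcal J):np^*_s\le2\}$$
has at least $|\mathcal J|/2$ elements.

Lemma 1 gives
$$\sum_{s\in T}\bar p_s\le\frac2n\,(3|T|+12d).$$
The right side is $o(\theta|T|)$. Indeed, $n\theta\to\infty$ because $\omega<\sigma_1<\log2$. Moreover, the exponent of $n\theta|T|/d$ is
$$\log2+\sigma(\omega)-\omega-\alpha>\log2+\sigma(\omega)-2\omega\ge\log2-\sigma_1>0 .$$

Since $\hat p_s\ge\theta$ on $T$, the Cauchy–Schwarz inequality gives
$$R\ge\theta^2|T|/4\doteq e^{N(\sigma(\omega)-2\omega)}.$$
Letting $\omega\downarrow\omega_*$ proves the bound.

**Phase III.** Fix $\hat\omega<\omega<\omega_0$, and put $\theta=e^{-N\omega}$ and $\mathcal J=\{i:w_i\ge\theta\}$. Now $dN=o(|\mathcal J|)$ and $|\mathcal J|=o(n)$. Consider the half-space $A=\{s:p_s^*>\theta/4\}$.

Suppose $|A|\le n/2$. By (9) with $a=\mathbf 1_{\mathcal J}$, at least $|\mathcal J|/3$ configurations have $\hat p_s\ge\theta$ and $p^*_s\le\theta/4$. By Lemma 1, all but $Cd$ of them have $\bar p_s\le\theta/2$.

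Suppose instead $|A|>n/2$. By (H), only $o(n)$ configurations have $\hat p_s\ge\theta/16$. By Lemma 1, at least $n/4$ configurations then have $\bar p_s\ge\theta/8$ and $\hat p_s<\theta/16$.

In both cases $R\ge c\,\theta^2|\mathcal J|$. Letting $\omega\downarrow\hat\omega$ completes the proof. ∎

### 4.5 Upper bound for random Fourier modes

We prove Theorem 1(b). Let $P$ be the orthogonal projector onto $\mathcal V$, and let $k=\lfloor M/N^5\rfloor$. Denote by $t_k(y)$ the $\ell_1$ norm of $y$ after removing its $k$ largest entries in absolute value. W.h.p., for all $x,y\in\mathbb R^X$,
$$\|x-y\|\le\frac C{\sqrt k}\big(\|x\|_1-\|y\|_1+2t_k(y)\big)+C\sqrt{\frac{Nn}M}\,\|P(x-y)\|.\tag{13}$$

This is a standard consequence of the restricted isometry property of random Fourier matrices [15]. Specifically, draw $M$ modes with replacement, and let $\Phi$ have rows $\chi/\sqrt M$. Theorems 12.31, 6.13 and 4.25 of [16] give (13) with $C\|\Phi(x-y)\|$ as its last term. The probability that some mode is drawn more than $N$ times is at most $2^N/N!$. Complete the distinct non-constant modes drawn to a uniform set of $M$ modes. Then w.h.p. $\|\Phi y\|^2\le(Nn/M)\|Py\|^2$ for all $y$, and (13) follows.

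**Phase III.** Taking $x=\bar p$ and $y=\hat p$ gives $R\le C\,t_k(w)^2/k$. At $\alpha=\sigma_1$, use $t_k\le1$ and $r(\alpha)=-\alpha$. For $\alpha>\sigma_1$, equation (1) with $\omega\uparrow\hat\omega$ gives $t_k(w)\mathrel{\dot\le}e^{N(\alpha-\hat\omega)}$. In both cases $R\mathrel{\dot\le}e^{N(\alpha-2\hat\omega)}=e^{Nr(\alpha)}$.

**Phases I and II.** Here $\Delta$ is exponentially small, by (4). Write $\hat p=\hat p^{\rm lo}+\hat p^{\rm hi}$, where $\hat p^{\rm lo}$ retains the entries not exceeding $1/(dN^2)$. Then
$$d\|\hat p^{\rm lo}\|^2\le\Delta,\qquad\|\hat p^{\rm hi}\|_1\le N^2\Delta .$$

Put $\gamma=nP\hat p^{\rm lo}-1$. Each row of $nP$ has mean $1$, mean square $d$, and entries bounded by $d$. Thus $\gamma_s+1$ is a permutation sum with terms bounded by $N^{-2}$, variance at most $\Delta$, and mean $1-\|\hat p^{\rm hi}\|_1$. Bernstein's inequality with a union bound, and Markov's inequality, give w.h.p.
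$$\|\gamma\|_\infty\le\tfrac12,\qquad\|\gamma\|^2\le nN\Delta .$$

The vector $q=\hat p^{\rm hi}+(1+\gamma)/n$ therefore belongs to $K$. Write $\delta=N^3\Delta$. By convexity, (6) and (7),
$$\frac1n\sum_sG(nq_s)\le\frac Cn\|\gamma\|^2+g(n)\|\hat p^{\rm hi}\|_1\le C\delta .$$
Let $x$ be either $p^*$ or $z$. Minimality of $p^*$, Lemma 1, (2) and (7) give
$$\frac1n\sum_s\psi(nx_s-1)\le C\delta.$$

Separating the entries with $nx_s\le2$ from the others, we can write
$$x=\frac1n+e^{\rm lo}+e^{\rm hi},\qquad\|e^{\rm lo}\|^2\le\frac{C\delta}n,\qquad\|e^{\rm hi}\|_1\le C\delta .$$
Since $Px=Pq$, we have $P(e^{\rm hi}-\hat p^{\rm hi})=P(\gamma/n-e^{\rm lo})$, whose squared norm is at most $C\delta/n$. Applying (13) to the pair $(e^{\rm hi}-\hat p^{\rm hi},0)$ yields
$$\|e^{\rm hi}-\hat p^{\rm hi}\|^2\le C\delta^2/k+CN\delta/M\le CN^5\delta/M .$$

The remaining parts of $x-\hat p$ are $e^{\rm lo}$, the constant vector $1/n$, and $-\hat p^{\rm lo}$. Each has squared norm at most $C\delta/M$. Finally $\bar p=2z-p^*$, so
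$$R\le CN^8\Delta/M\mathrel{\dot\le}e^{Nr(\alpha)}.$$
Together with part (a), this proves part (b). ∎

### 4.6 Resolving observables

**Proof of Theorem 2(c).** Use the exchange of Section 4.3, and let $p,p'$ be the ME distributions of $\hat p,\hat p'$. Condition (3) implies $L\le n$, so $nw_i\to\infty$. Hence $x/w_i\to1$ and $p_s/w_i\to0$ in probability. By (10), w.h.p. $p_s$ and $p'_t$ are both at least $1/(2n)$.

Put $\xi=\sqrt{p'}-\sqrt p$. Since $\log(p'/p)\in\mathcal V$ and $\hat p'-\hat p=x(\delta_s-\delta_t)$, w.h.p.
$$\|\xi\|^2\le\sum_y(p'_y-p_y)\log\frac{p'_y}{p_y}=x\Big(\log\frac{p'_s}{p_s}+\log\frac{p_t}{p'_t}\Big)\le2Nx .$$

The observable $\varphi(s,\cdot)$ gives the identity
$$\sum_y\varphi(s,y)(p'_y-p_y)=x\,(1-\varphi(s,t)).$$
Isolate the term $y=s$, and write $p'-p=2\sqrt p\,\xi+\xi^2$ in the others. This yields
$$|p'_s-p_s-x|\le\frac{x+\|\xi\|^2}{N^3}+2\|\xi\|\Big(\sum_y\varphi(s,y)^2p_y\Big)^{1/2}.$$

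As $s$ is independent of $p$, the last sum has expectation at most $1/L$. The right side is thus of order $x/N^2+\sqrt{Nx/L}=o(w_i)$ in probability. Hence $p'_{\pi'(i)}/w_i\to1$. ∎

**Proof of Theorem 3.** Part (a) follows from Theorem 2, (4) and Appendix B. Since $\log p^{\rm ME}\in\mathcal V$,
$$D_{\rm KL}(\hat p\|p^{\rm ME})=S(p^{\rm ME})-S(\hat p).$$
The case $\alpha<\sigma_1$ of part (b) therefore follows from Theorem 2(a).

For $\alpha>\sigma_1$, choose $\omega>\omega_1$ with $\sigma(\omega)<\alpha$, and let $T=\{s:\hat p_s\ge e^{-N\omega}\}$. Then $|T|/L$ is exponentially small, and $\hat p(T)\to1$ by (1). Define
$$F=\sum_{s\in T}\varphi(s,\cdot)\in\mathcal V .$$

For each $y$, the difference $F_y-\mathbf 1_T(y)$ is a permutation sum with terms bounded by $N^{-3}$. Its mean and variance are $O(|T|/L)$. Bernstein's inequality and a union bound give $\|F-\mathbf 1_T\|_\infty\le2/N$ w.h.p.

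Every $p\in K$ then satisfies $p(T)\ge\hat p(T)-4/N=1-o(1)$. Hence
$$S(p)\le\log|T|+o(N)=N\sigma(\omega)+o(N).$$
Letting $\omega\downarrow\omega_1$ finishes the proof. ∎

## 5 Conclusion

For randomly relabelled targets satisfying (H), the distance exponent predicted in [2] is the optimum over all observables, at every non-negative entropic bias. Any exponential gain over it must use a relation between the observables and the arrangement of the target probabilities, or a different inference rule. Proposition 3 uses the entropy only through (6). It therefore also holds for the maximizers of the Rényi entropies of order between $0$ and $1$.

Several questions are left open. We treated exact constraints only. The statements on single configurations concern $p^*$, and hence ME, but not the center of mass at finite $\Gamma$. For spin correlations we have located the ME learning edge only in phases I and II, and have not proved an upper bound on $R$. Finally, a factor $N$ separates parts (b) and (c) of Theorem 2 for Fourier modes. We do not know whether some observables allow ME to learn probabilities of order $1/M$.

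## Appendix A. Variance of the single-configuration laws

We prove (5). Let $\nu_\eta$ have density $e^{-U}$, mean $p$ and variance $v=1/I''(p)$. Note that $U''(x)=\Gamma/x$.

A log-concave law on the half-line satisfies $v\le p^2$ [17]. For $\Gamma>0$, the Brascamp–Lieb inequality [18] gives $v\le\mathbb E[1/U'']=p/\Gamma$. These two bounds prove the left inequality.

The right inequality is immediate if $\sqrt v>p/12$. Otherwise, let $E=[p-2\sqrt v,p+2\sqrt v]$ and $a=4\sqrt v$. Chebyshev's inequality gives $\nu_\eta(E)\ge\frac34$, so the translates $E\pm a$ have total mass at most $\frac14$. Both translates lie in $[p/2,\infty)$, where $U''\le2\Gamma/p$. By Cauchy–Schwarz,
$$\frac1{64}\ge\nu_\eta(E+a)\,\nu_\eta(E-a)\ge\Big(\int_Ee^{-[U(x+a)+U(x-a)]/2}dx\Big)^2\ge\frac9{16}\,e^{-32\Gamma v/p}.$$
Thus $\Gamma v/p\ge(\log36)/32>1/9$, as required.

## Appendix B. Construction of the resolving functions

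**Random Fourier modes.** Take $\varphi(s,t)=d^{-1}\sum_\chi\chi(s)\chi(t)$, summing over the $M$ modes and the constant. By orthogonality, both averages in (3) equal $1/d$.

For $s\ne t$, the product $\chi(s)\chi(t)$ has mean $-1/(n-1)$ over the non-constant modes. Hoeffding's inequality for sampling without replacement bounds the probability of $|\varphi(s,t)|>N^{-3}$ by $2e^{-cM/N^6}$. A union bound concludes when $M\ge N^8$.

**Correlations.** We sharpen the kernel with the Chebyshev approximation of a point mass, as in [19]. Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j=\lceil2\sqrt N\log N\rceil$, and set
$$a(s,t)=\mathsf T_j\Big(\frac{1+s\cdot t}{N-1}\Big)\Big/\,\mathsf T_j\Big(\frac{N+1}{N-1}\Big).$$
Then $a(s,s)=1$. For $s\ne t$, the argument of the numerator lies in $[-1,1]$, while the denominator is at least $\frac12e^{2j/\sqrt N}\ge N^3$. Hence $|a(s,t)|\le N^{-3}$.

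Let $\mathcal F$ be the set of modes of order at most $\kappa N-j$, including the constant. Put $L=|\mathcal F|\doteq M$ and
$$\varphi(s,t)=\frac{a(s,t)}L\sum_{\chi\in\mathcal F}\chi(s)\chi(t).$$
This function is symmetric and has degree at most $\kappa N$ in $t$. It equals $1$ on the diagonal and is bounded by $N^{-3}$ elsewhere. Its mean square in $t$ is at most $1/L$, because $|a|\le1$. For large $N$, the function $a(s,\cdot)$ lies in the span of $\mathcal F$, so the mean of $\varphi(s,\cdot)$ is $a(s,s)/L=1/L$. This verifies (3).
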